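# Lower bounds on key search for stateless unlinkable protocols in the random oracle model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic proofs of unlinkability often give the reader the key of the tag in front of it. A real reader has to find that key among $N$ candidates. Juels and Weis conjectured that, with symmetric cryptography, it must essentially try them all, and Damgård and Pedersen proved this for independent keys. We treat arbitrarily correlated keys, with precomputation and interaction, for stateless protocols in the random oracle model. Suppose that a session has $r$ messages and costs at most $q$ hash evaluations on the tag and $T$ on the reader. We prove that unlinkability against an eavesdropper who holds the keys of $t$ other tags forces $qr(T+q)=\Omega(t)$. If the reader only sends random challenges, it needs about $t/2$ evaluations on average, whatever $q$ and $r$ are. For $t=N-2$ the Hash-Lock protocol attains this constant. Finally, we show that the conjecture fails when both state and many rounds are allowed: $\sqrt N$ operations per session then suffice, up to a polynomial in the security parameter, even under active attacks.

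## 1. Introduction

An identification protocol lets a device, which we call a tag, tell a reader who it is. The protocol is *unlinkable* if nobody else can recognise the tag from one session to the next. Low-cost tags are expected to achieve this with hash functions and other symmetric primitives.

Hirschi, Baelde and Delaune [10] gave a method for proving unlinkability for unboundedly many sessions, and later work widened its scope [4, 7]. In their symmetric-key case studies, the reader role is created with the key of a particular tag. For an e-passport, an optical scan supplies that key. For the RFID protocols Hash-Lock and LAK, the same modelling choice stands for a search through a database. The authors observe that such an identity-specific reader looks artificial.

We ask whether the search behind this abstraction can be avoided. Juels and Weis [12] conjectured that it cannot, and Damgård and Pedersen [8] confirmed this for independent keys. However, the standard ways of shortening the search rely on related keys or on precomputed tables [3, 8, 15]. A general answer has to cover both.

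**Our contribution.** We model symmetric cryptography by a random oracle and count the queries made to it.

1. *A lower bound for stateless protocols (Theorem 1).* If $qr(T+q)$ is a small enough fraction of $t$, and the reader rarely errs, then a passive attacker holding $t$ keys tells two other tags apart with advantage close to 1. Keys may be arbitrarily correlated, the reader may hold precomputed tables, and its messages may depend on its secrets. When all other tags may be corrupted, this gives $T=\Omega(N)$ for constant $q,r$, and $T\ge N^{1-o(1)}$ for $q,r\le N^{o(1)}$.
2. *The exact constant for random challenges (Theorem 2).* If the protocol is stateless and the reader only sends random strings, it needs $(1-o(1))(t+1)/2$ queries on average, however hard the tag works.
3. *A counterexample to the unrestricted conjecture (Theorem 3).* With state on both sides and $O(\sqrt N)$ messages, the reader's worst-case cost drops to $\sqrt N\lambda^{O(1)}$, where $\lambda$ is the security parameter. Provided each party runs one session at a time, an active attacker can neither link nor desynchronise tags.

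**Our approach in brief.** A first attempt at a fast reader gives all tags one key $k$:
$$\mathsf{Tag}\to\mathsf{Reader}:\quad n_T,\ H(k,n_T)\oplus\mathit{id}.$$
Any corrupted tag predicts the query $(k,n_T)$, so the protocol is linkable. To be useful, a query must be predictable by its sender and by almost no other tag.

We make this precise by letting tags *own* oracle inputs. A point has at most one owner in a given group of tags. Hence a reader that makes few queries touches the points of few tags. We also arrange that a tag rarely makes a predictable query that is neither owned by it nor known to the attacker. These two conditions imply that the identity can be read from the attacker's view together with some fixed secrets. The attacker then replaces those secrets by values fitted to sample sessions.

**Some related work.** Molnar and Wagner [15] obtain logarithmic cost from a tree of keys, but corrupting one tag then harms the others [3]. Damgård and Pedersen [8] give further trade-offs against limited attackers. Burmester, de Medeiros and Motta [6] argue that robust anonymous authentication with constant key lookup needs trapdoor functions. Vaudenay [17] derives key agreement from a privacy notion in which the target itself may be corrupted; we never corrupt the targets. Stateful protocols with constant lookup cost are known under relaxed privacy requirements [1, 13]. To our knowledge, no nearly linear bound was known for general correlated keys.

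Learning the likely queries of a party, and the product structure of two views with no common hidden query, come from Impagliazzo and Rudich [11] and from Barak and Mahmoody [5]. Their parties share no initial secret, and their eavesdropper finds all common queries. Here the parties do share secrets, and secure protocols exist. The new ingredients are the notion of ownership and the counting that it permits.

**Outline.** Sections 2 and 3 give the model. Section 4 presents the two conditions and the main theorem. Section 5 proves Theorems 2 and 3, and Section 6 discusses limitations. The proof of the main theorem is completed in the Appendix.

## 2. Modelling protocols

All parties can query a uniformly random function $H:\mathcal X\to\mathcal Y$ between finite sets. Elements of $\mathcal X$ are called *points*. Encryption, MACs and key derivation may be implemented from $H$. All other computation is free, and coins are drawn from finite sets.

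**Definition 1.** A *stateless protocol* for $N$ tags consists of three randomised oracle algorithms.

- The *setup* makes at most $P$ queries. It outputs a reader key $K$ and tag keys $k_1,\dots,k_N$.
- In a *session with sender $c$*, the tag algorithm on input $k_c$ and the reader algorithm on input $K$ use fresh coins and exchange $r$ messages, in a fixed order of speakers. The tag makes at most $q$ queries and the reader at most $T$. The reader then privately outputs an identity.

The protocol has *error* $\delta$ if, for every $c$, the output is $c$ with probability at least $1-\delta$ over $H$ and all coins. Its *size* $n$ is a common bound on $N,P,T,q,r$, the key lengths, $\log|\mathcal X|$ and $\log|\mathcal Y|$. We assume $q,r,T\ge1$.

The key $K$ may contain the whole database and any precomputed table. As in [10], no mutable state persists between sessions.

**Example 1.** In Hash-Lock, the keys are independent and a session is
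$$\mathsf{Reader}\to\mathsf{Tag}:\ n_R\qquad\qquad\mathsf{Tag}\to\mathsf{Reader}:\ n_T,\ H(n_R,n_T,k_c).$$
The reader tries the keys in turn. Thus $q=1$, $r=2$ and $T=N$. The average cost over all tags is at most $(N+1)/2$.

## 3. Modelling security properties

### 3.1. Unlinkability

**Definition 2.** Let $t\le N-2$. A *$t$-attacker* first chooses distinct tags $a,b$ and a set $J$ of at most $t$ other tags, and receives the keys of $J$. He may query $H$ and request transcripts of honest sessions with senders of his choice. He also receives one challenge transcript, with sender $a$ or $b$, and outputs a bit. His *advantage* is $\Pr[1\mid a]-\Pr[1\mid b]$. His *budget* is his total number of queries and requests.

This is a passive form of the two-agent game, which already misses attacks captured by strong unlinkability [2, 10]. Using a weak attacker makes our lower bounds stronger. Some corruption is necessary, since otherwise the common-key protocol of the introduction is secure.

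Hash-Lock, with long keys and nonces, resists $(N-2)$-attackers of polynomial budget. Indeed, the replies of $a$ and $b$ are independent uniform strings unless the attacker queries one of their keys or a nonce repeats.

### 3.2. Fixed secrets do not protect a stateless protocol

The following application of empirical risk minimisation lets us use secret data in a distinguishing test, provided the data do not direct any oracle query.

**Lemma 1.** *Fix $J,a,b$. Suppose that, after a preliminary phase, the attacker has an oracle procedure mapping a transcript $\tau$ to an observation $\omega(\tau)$. Let $Z$ be a string of at most $z$ bits that depends on $H$, the setup, the preliminary phase and possibly further coins. Let $\varphi$ take values in $[0,1]$, and put*
$$\Delta=\mathbb E\,\varphi(Z,\omega(\tau_a))-\mathbb E\,\varphi(Z,\omega(\tau_b)),$$
*where $\tau_c$ is a fresh transcript with sender $c$. For $0<\zeta<1$, an attacker who does not know $Z$ achieves advantage at least $\Delta-\zeta$, using $O((z+1)/\zeta^2)$ further transcripts and runs of the procedure.*

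*Proof.* Condition on $H$, the setup, the preliminary phase and $Z$. For each candidate string $y$, let $f(y)$ be the difference of expectations above with $y$ in place of $Z$. Since the protocol is stateless, further transcripts of each sender are independent and identically distributed.

From $\ell$ samples for $a$ and $\ell$ for $b$, the attacker computes an empirical estimate $\hat f(y)$ for every $y$. Once the observations are known, this needs no queries. Hoeffding's inequality and a union bound give $\mathbb E\max_y|\hat f(y)-f(y)|=O(\sqrt{(z+1)/\ell})$, which we make at most $\zeta/2$.

He chooses $\hat y$ maximising $\hat f$ and, on challenge $\tau$, outputs 1 with probability $\varphi(\hat y,\omega(\tau))$. His advantage is $\mathbb E f(\hat y)\ge\mathbb E f(Z)-\zeta=\Delta-\zeta$. ∎

## 4. Our approach

Fix a stateless protocol, a threshold $\theta>0$, and positive integers $D,g$ with $Dg\le N/2$. Let $m=\max(P,1)$.

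For $i\le m$ and a tag $c$, we write $\Pr_{i,c}$ for the following experiment. Draw $H$, run the setup, run $i-1$ sessions with independent uniform senders, and run session $i$ with sender $c$.

A *time* $s=(i,\rho)$, with $0\le\rho\le r$, is the instant at which $\rho$ messages of session $i$ have been sent. Times are ordered lexicographically. We write $i^-$ for $(i-1,r)$; all sets indexed by $1^-$ are empty.

### 4.1. Observers

Let $B_1,\dots,B_D$ be disjoint *blocks* of $g$ tags. Each tag will have a list of points that it would be likely to query *if it were the sender*. The lists are built in tiers. Each tier uses the oracle's answers on the lists of earlier blocks.

**Definition 3.** We define a list $G_c^d(s)$ for each tier $d$ and each $c\notin B_1\cup\dots\cup B_{d-1}$. Set $G_c^1(s)=L^0(s)=\emptyset$. Given the lists of tier $d$, define, for $s=(i,\rho)$ and $c\notin B_1\cup\dots\cup B_d$,
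$$L^d(s)=L^{d-1}(s)\cup\bigcup_{c'\in B_d}G^d_{c'}(s),\qquad
\Lambda_c^d(s)=L^{d-1}(s)\cup\bigcup_{c'\in B_d\cup\{c\}}G^d_{c'}(i^-).$$
The *observer's view* $W_c^d(s)$ consists of the keys of $B_1\cup\dots\cup B_d\cup\{c\}$, all messages up to time $s$, and the restriction of $H$ to $\Lambda_c^d(s)$. When this view has value $w$, the *heavy set* is
$$\mathrm{Hv}_c^d(s)=\bigl\{x\notin\Lambda_c^d(s):\ \Pr\nolimits_{i,c}[\text{the tag queries $x$ in session $i$}\mid W_c^d(s)=w]\ge\theta\bigr\}.$$
It is empty if $w$ has probability zero under $\Pr_{i,c}$. Finally,
$$G_c^{d+1}(s)=G_c^d(s)\cup\bigcup_{s'\le s}\mathrm{Hv}_c^d(s').$$

The heavy set is a fixed function of $w$. We evaluate it in every execution, whoever the real sender is. It has at most $q/\theta$ points, so every list has at most $Dm(r+1)q/\theta$ points. Lists grow with both time and tier. The list $G_c^d$ depends on the blocks only through $B_1,\dots,B_{d-1}$.

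**Lemma 2.** *Given the messages up to time $s$:*

*(a) The keys of $B_1\cup\dots\cup B_d\cup\{c\}$ suffice to compute $\Lambda_c^d(s)$ and all $G^d_{c'}(s)$ with $c'\in B_d\cup\{c\}$, deterministically, querying $H$ only on $\Lambda_c^d(s)$.*

*(b) The keys of $B_1\cup\dots\cup B_d$ suffice to compute $L^d(s)$, deterministically, querying $H$ only on $L^d(s)$.*

*Proof.* The list $G^d_{c'}(s)$ is a function of the views $W^e_{c'}(s')$ with $e<d$ and $s'\le s$. For these views,
$$\Lambda^e_{c'}(s')\subseteq L^{d-1}(s)\cup G^d_{c'}(i^-).$$
The right side lies in $\Lambda_c^d(s)$ when $c'\in B_d\cup\{c\}$, and in $L^d(s)$ when $c'\in B_d$. Both claims follow by induction on $d$. ∎

### 4.2. Two conditions

A *configuration* consists of a session number $i\le m$, a tier $d\le D$, disjoint blocks $B_1,\dots,B_{d-1}$, a set $C$ of $g+1$ further tags, and distinct $a,b\in C$. A *random configuration* makes all these choices uniformly.

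Fix a configuration and abbreviate $\Pr_{i,c}$ to $\Pr_c$. For $c\in C$, apply Definition 3 with $B_d=C\setminus\{c\}$. The resulting set $\Lambda_c^d(i,\rho)$ and view $W_c^d(i,\rho)$ are the same for all $c\in C$. We call them $\Lambda_\rho$ and $W_\rho$, and we write $\mathrm{Hv}_c(\rho)$ for the heavy set of $c$. The points *owned* by $c$ are
$$\mathrm{Own}_c(\rho)=G_c^d(i,\rho)\setminus\Bigl(G_c^d(i^-)\cup\bigcup_{c'\in C\setminus\{c\}}G^d_{c'}(i,\rho)\Bigr).$$
By Lemma 2, $W_\rho$ determines these sets and all earlier views.

**Definition 4.** The sender $c$ *trespasses* if, for some $\rho$, one of its queries in session $i$ lies in $\mathrm{Hv}_c(\rho)\setminus\mathrm{Own}_c(\rho)$.

A tag $c\in C$ is *probed* if, for some $\rho$, a point of $\mathrm{Own}_c(\rho)$ is queried by the setup, by either party in an earlier session, or by the reader in session $i$.

Our first condition is that the sender rarely trespasses. It holds when there are many tiers.

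**Lemma 3.** *For a random configuration, $\mathbb E\Pr_a[a\text{ trespasses}]\le 2q(r+1)/D$.*

*Proof.* We may draw all $D$ blocks, then a tag $a$ outside them, then $d$, and put $C=B_d\cup\{a\}$. Fix $i$, the blocks, $a$ and an execution. We count the values of $d$ for which $a$ trespasses.

Let the query $x$ witness a trespass at tier $d$ and time $s=(i,\rho)$. Since $x$ is heavy, it lies outside $L^{d-1}(s)$ and outside $G_a^d(i^-)$. Since it is not owned by $a$, either it is missing from $G_a^d(s)$ or it is on the list of a member of $B_d$. Therefore
$$x\in G_a^{d+1}(s)\setminus G_a^d(s)\qquad\text{or}\qquad x\in L^d(s)\setminus L^{d-1}(s).$$
For given $x$ and $\rho$, each alternative holds for at most one $d$. There are at most $q(r+1)$ pairs $(x,\rho)$. ∎

Our second condition is that a tag other than the sender is rarely probed. It holds when the blocks are large.

**Lemma 4.** *For a random configuration, $\mathbb E\Pr_a[b\text{ is probed}]\le 2(T+q+1)/g$.*

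*Proof.* Fix $d$, the blocks $B_1,\dots,B_{d-1}$ and the set $C'=C\setminus\{a\}$ of size $g$. Define ownership with $C'$ in place of $C$. This only enlarges the owned sets of members of $C'$, and it no longer mentions $a$.

Run all $m$ sessions with uniform senders. A point is owned by $b\in C'$ during session $i$ for at most one pair $(b,i)$. Indeed, $b$ must list it strictly before every other member of $C'$, and $i$ must be the session in which $b$ first lists it.

The setup and the sessions make at most $P+m(T+q)$ queries in total. Hence, for uniform $b$ and $i$, the probability that $b$ is probed is at most
$$\frac{P+m(T+q)}{mg}\le\frac{T+q+1}{g}.$$
Now condition on the sender of session $i$ lying outside $B_1\cup\dots\cup B_{d-1}\cup C'$. This event has probability at least $1/2$, and conditioning on it gives the distribution in the statement. ∎

This count absorbs the precomputed tables: each entry is charged once over $m\ge P$ sessions. By symmetry, both lemmas also hold with $a$ and $b$ exchanged.

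### 4.3. Main result

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let a stateless protocol have size $n$ and error $\delta$, let $0<\varepsilon<1$, and let $t\le N-2$. If*
$$qr(T+q)\le c_0\,\varepsilon^3\,t,$$
*then some $t$-attacker with budget $(n/\varepsilon)^{O(1)}$ has advantage at least $1-\varepsilon-6\sqrt\delta$.*

The Appendix shows that, under our two conditions, the laws of $W_r$ under $\Pr_a$ and $\Pr_b$ are far apart. Lemma 1 then turns this into an attack. Taking $\varepsilon=1/4$ gives the following.

**Corollary 1.** *Suppose that a stateless protocol has error at most $1/1000$, and that every $t$-attacker with the polynomial budget of Theorem 1 has advantage at most $1/2$. Then*
$$T\ \ge\ \frac{c_0\,t}{64\,qr}-q.$$

In particular, consider a stateless identification protocol whose numbers of messages and hash calls do not depend on $N$. For large $N$, it is broken by corrupting a constant number of tags. So the identity-specific reader of [10] cannot be replaced by a single hash-based role of fixed size that identifies every tag and resists insiders.

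## 5. Case studies

### 5.1. Hash-Lock and other public-coin protocols

A protocol is *public-coin* if all the reader's messages are fresh uniform strings. Messages sent after the reader has found the identity may be deleted, since an attacker can ignore them. This class therefore covers both Hash-Lock and the stateless version of LAK studied in [10].

**Theorem 2.** *There is a polynomial $p$ with the following property. Let a stateless public-coin protocol have size $n$ and error $\delta$, let $0<\varepsilon<1$, and let $t\le N-2$. Suppose that every $t$-attacker with budget $p(n/\varepsilon)$ has advantage at most $\varepsilon$. Then, for a uniformly random sender, the expected number of reader queries is at least*
$$(1-2\varepsilon-2\delta)\,\frac{t+1}{2}.$$

For $t=N-2$ and negligible $\varepsilon,\delta$, this matches Example 1 up to an additive $1+o(1)$.

*Proof.* We may postpone all reader queries until after the last message. Anyone who holds $k_c$ can generate transcripts with sender $c$ alone. Let $Q_0$ be the set of setup queries, and put $\zeta=\varepsilon/3$, $\nu=\lceil 2(P+1)/\zeta\rceil$ and $\theta=\zeta/(4(P+T))$.

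For a key $k_c$, a transcript $\tau$ and a set $A$ of points, consider uniform tag coins and a uniform oracle, conditioned on agreeing with $H$ on $A$ and on producing the tag's messages in $\tau$. Call this the *local law*. Let $\mathrm{list}(k_c,\tau,A)$ be the set of points outside $A$ that the tag queries with probability at least $\theta$ under it. The set is empty if the conditioning is impossible.

*Observers.* For each sequence $J$ of distinct tags, we build from their keys a set $Z_J$ and a procedure $\tau\mapsto L_J(\tau)\supseteq Z_J$. Both are empty for the empty sequence.

To append a tag $c$, start with $Z=Z_J$. Repeat the following step a number of times drawn uniformly from $\{0,\dots,\nu-1\}$. Generate a transcript $\tau$ of $c$, query $L_J(\tau)$ and then $\mathrm{list}(k_c,\tau,Z\cup L_J(\tau))$, and add to $Z$ all points queried, including those of the tag. Let $Z_{Jc}$ be the result, and define
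$$G_{Jc}(\tau)=\mathrm{list}(k_c,\tau,Z_{Jc}\cup L_J(\tau)),\qquad L_{Jc}(\tau)=Z_{Jc}\cup L_J(\tau)\cup G_{Jc}(\tau).$$
Each appended tag adds polynomially many points. The sets $G(\tau)$ belonging to different prefixes of one sequence are disjoint.

*Claim.* Consider a real session with sender $c$ and transcript $\tau$, and put $A=Z_{Jc}\cup L_J(\tau)$. Except with probability $\zeta$, the first reader query outside $Q_0\cup A$ that the tag also made, if there is one, lies in $G_{Jc}(\tau)$.

The session is distributed like the next training step, and at most $P$ of $\nu$ steps add a new point of $Q_0$ to $Z$. So, except with probability $P/\nu$, both the tag's queries and $G_{Jc}(\tau)$ avoid $Q_0\setminus A$. Condition on this event, on the setup and training, and on $\tau$ and $H|_A$. The tag's view now has the local law, conditioned on avoiding at most $P$ points, each of probability below $\theta$. Thus every point outside $A\cup G_{Jc}(\tau)$ is queried by the tag with probability at most $2\theta$.

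Until the query in question, the reader receives fixed answers on $Q_0\cup A$ and fresh answers elsewhere. It can therefore be coupled with a run independent of the tag's view. The total failure probability is at most $P/\nu+2T\theta\le\zeta$, which proves the claim.

*Comparing two senders.* Fix $J$ of length at most $t$ and distinct $a,b\notin J$, and train both $Ja$ and $Jb$. Define a *simulated reader* that runs on $K,\tau$ with true answers on
$$\Phi=Q_0\cup Z_{Ja}\cup Z_{Jb}\cup L_J(\tau)$$
and fresh answers elsewhere. Let $\sigma_c$ be the index of its first query in $G_{Jc}(\tau)$, or $\infty$ if there is none.

Couple it with the real reader so that they agree until a tag query outside $\Phi$ is asked. By the claim, under sender $c$ and except with probability $\zeta$, they make the same queries up to and including index $\sigma_c$. If $\sigma_c=\infty$, they also have the same output.

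Let $E$ be the event that either $\sigma_a$ is finite and $\sigma_a\le\sigma_b$, or both are infinite and the simulated output is $a$. Its conditional probability is a function of the observation $(\tau,H|_{L_J(\tau)})$ and of a fixed string of polynomial length. That string consists of $K,k_a,k_b$ and the restrictions of $H$ to $Q_0$, $Z_{Ja}$ and $Z_{Jb}$. Writing $\Pr_c$ for probability under sender $c$, Lemma 1 gives $\Pr_a[E]-\Pr_b[E]\le\varepsilon+\zeta$.

Suppose the coupling succeeds. Under sender $b$, the event $E$ implies that the real reader errs or queries $G_{Ja}(\tau)$. Under sender $a$, its complement implies that the real reader errs or queries $G_{Jb}(\tau)$. Hence
$$\Pr\nolimits_b[\text{reader queries }G_{Ja}(\tau)]+\Pr\nolimits_a[\text{reader queries }G_{Jb}(\tau)]\ \ge\ 1-\varepsilon-3\zeta-2\delta.$$

*Counting.* Choose a uniform sender and a uniform sequence of $t+1$ other tags. By symmetry, the reader queries the set $G(\tau)$ of each nonempty prefix with probability at least $(1-2\varepsilon-2\delta)/2$. These $t+1$ sets are disjoint. ∎

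### 5.2. A stateful protocol with a sublinear reader

A stateful tag can send one-time tokens that the reader has precomputed. The usual obstacle is that an attacker makes the tag spend tokens that never reach the reader. We limit this loss by sending the token in a secret round. Secret rounds are borrowed from fair computation and coin tossing [9, 16].

Keys, nonces and oracle outputs have $\lambda$ bits, and different uses of $H$ are domain-separated. The reader has a key pair for a hash-based signature scheme. We use the standard fact that such schemes exist with cost $\lambda^{O(1)}$ and are existentially unforgeable under chosen-message attacks in the random oracle model [14]. Tag $i$ stores the verification key, an independent key $k_i$, and a pair $(e_i,c_i)$, initially $(0,0)$.

Fix $R\le N$. Reader sessions are numbered $s=0,1,\dots$, and session $s$ belongs to *epoch* $e=\lfloor s/R\rfloor$. Below, $h$ is a running hash of all previous messages of the session, as seen by the party that uses it.
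$$
\begin{array}{lll}
&\mathsf{Tag}\to\mathsf{Reader}:& z_0\\
\text{for }\rho=1,\dots,R:\quad&\mathsf{Reader}\to\mathsf{Tag}:& s,\ \mathsf{sign}(s,h)\\
&\mathsf{Tag}\to\mathsf{Reader}:& z_\rho\\
&\mathsf{Tag}\to\mathsf{Reader}:& H(k_i,\mathsf{auth},h)
\end{array}
$$

*The tag* draws a secret $\rho^*\in\{1,\dots,R\}$ uniformly. Every $z_\rho$ is a fresh random string, with one exception. In round $\rho^*$, the tag checks that the signature is valid and that $e\ge e_i$. If both checks pass, it resets its pair to $(e,0)$ when $e>e_i$, sends the *token* $H(k_i,e,c_i)$ as $z_{\rho^*}$, and increments $c_i$.

*The reader* keeps a dictionary of the tokens $H(k_i,e,c)$ of the current epoch with $c<w_i+\lambda$. Here $w_i$ is one more than the largest counter of tag $i$ matched in this epoch, and is initially 0. It looks up every $z_\rho$ and extends the window after each match. It outputs $i$ if a token of $i$ was matched in this session and the last message is correct for $k_i$; otherwise it rejects. At the start of each session it also computes $\lceil N\lambda/R\rceil$ entries of the next epoch's dictionary. The setup computes the first dictionary.

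**Theorem 3.** *Let $N$ be polynomially bounded in $\lambda$. In every session, the reader performs $(N/R+R)\lambda^{O(1)}$ hash evaluations and dictionary operations, with an exponent independent of $N$ and $R$.*

*Suppose that the reader and each tag run one session at a time. Consider an attacker of polynomial budget who corrupts any set of tags at the start, controls the network, and sees whether the reader accepts. Up to negligible error:*

*(i) The reader outputs an uncorrupted tag $i$ exactly when its complete session has the same transcript as a session of $i$.*

*(ii) The attacker's view can be simulated without knowing which uncorrupted tag runs which session.*

*Proof.* Besides the precomputation, a session needs $R$ signatures, $R$ lookups, at most $R$ window extensions of at most $\lambda$ tokens, and $O(R)$ other hashes. This gives the cost.

Consider an ideal game in which uncorrupted tags send only fresh random strings, and the reader accepts them by rule (i). Corrupted tags are handled as in the protocol. We keep the secret rounds and counters for bookkeeping only. The attacker's view in this game depends neither on the identities of the uncorrupted senders nor on their secret rounds. It suffices to show that the real game agrees with it except with negligible probability.

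We discard the following negligible events: the attacker queries an uncorrupted key; he forges a signature; he guesses a tag's message, token or authenticator before it is sent; two nonces or hash values collide. A tag never reuses a pair $(e,c)$, so its real messages are then fresh random strings. Acceptance of an uncorrupted tag implies equal transcripts, because of the last message.

Conversely, suppose that the transcripts are equal. The signature in round $\rho^*$ is then valid. The reader received the fresh $z_0$ after the tag's earlier sessions had ended, so $e\ge e_i$ and the token is sent. The games can therefore differ only if this token is outside the reader's window.

Call a tag session *attached* to reader session $s$ if the first reply it receives carries the number $s$ and both sessions have the same $z_0$. At most $R$ tag sessions are attached to the sessions of one epoch, and only attached sessions send tokens. Call a token *lost* if the attached reader session does not receive it. The tokens of a tag that are not lost arrive in order. So one of them can fall outside the window only if $\lambda$ tokens have been lost in its epoch.

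For an attached session, let $\ell$ be the largest index such that the two transcripts agree up to and including $z_\ell$. A valid signature in round $\rho^*$ implies $\ell\ge\rho^*-1$. Losing the token implies $\ell<\rho^*$. So a loss requires $\rho^*=\ell+1$.

In the ideal game, the attachments and the values $\ell$ are determined by the attacker's view, which is independent of the secret rounds. The probability of $\lambda$ losses in an epoch is thus at most $\binom R\lambda R^{-\lambda}\le1/\lambda!$. A union bound over the epochs concludes the proof. ∎

With $R=\lceil\sqrt N\rceil$, the worst-case cost is $\sqrt N\lambda^{O(1)}$. Part (i) implies that an undisturbed session succeeds after any amount of earlier interference. The keys are independent, so this protocol necessarily lies outside the model of [8]. Its reader carries evolving tables from one session to the next.

## 6. Limitations of our approach

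*Black-box primitives.* Our attackers make polynomially many queries, but their other computation is unbounded, as in [5, 11]. Theorems 1 and 2 therefore concern security that rests on the random oracle alone. They do not apply to protocols that use additional computational assumptions.

*Tightness.* Theorem 1 is tight up to a constant when $q$ and $r$ are constant and $t=N-2$. Theorem 2 removes the factor $qr$ for public-coin protocols. We do not know whether it can be removed in general.

*State.* Our lower bounds require both parties to be stateless, while Theorem 3 uses both state and many rounds. We leave open whether either resource alone allows a cost of $N^{1-\Omega(1)}$ with the same guarantees. The protocol of Theorem 3 is a counterexample rather than a practical proposal, and our model does not include timing.

## 7. Conclusion

Giving the reader the right key is a convenient abstraction in symbolic proofs of unlinkability. For stateless hash-based protocols with light tags and few messages, we have shown that it hides a search that is nearly linear in the number of tolerated corruptions. Neither correlated keys nor precomputation remove this search. Among stateless public-coin protocols that tolerate the corruption of all other tags, Hash-Lock is optimal even in its leading constant. A natural next step is a lower bound for stateful protocols that matches the $N/R$ term of Theorem 3.

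## Appendix A. Abstraction of executions

In Appendices A and B we fix a configuration, and $c$ ranges over $\{a,b\}$. Let $M=P+m(T+q)$.

**Moments.** Session $i$ has $r+1$ steps: one for each message, and the reader's final computation. We divide each step into $T+q$ slots, each containing one query or none. A *moment* is the instant in a slot at which its query has been chosen but not answered. We add a last moment after the reader's output. There are $n_0=(r+1)(T+q)+1$ moments. At moment $j$ we write $W$, $\Lambda$, $\mathrm{Hv}_c$ and $\mathrm{Own}_c$ for the values indexed by the number of messages sent so far.

**Views.** At a moment, let $U$ consist of the current tag's coins and its answered queries with their answers. Let $V$ consist of the same data for the setup, all earlier sessions and the current reader, together with the earlier senders.

Given $W$, each view determines its own earlier values and its pending query, if any. We write $Q(U)$ and $Q(V)$ for their query sets, *including* a pending query. Thus $|Q(V)|\le M$.

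A value $u$ of $U$ *fits* a value $w$ of $W$ if it describes a valid run on the key and incoming messages in $w$, produces the outgoing messages in $w$, and agrees with the oracle values in $w$. Fitting is defined in the same way for a value $v$ of $V$, which must also produce the keys and earlier transcripts in $w$. In both cases repeated queries must have equal answers.

**Lemma 5.** *Fix a moment and a value $w$ that is possible under $\Pr_a$ or $\Pr_b$. There are positive weights $\alpha_c(u)$ and $\beta(v)$, with $\beta$ independent of $c$, such that*
$$\Pr\nolimits_c[W=w,\ U=u,\ V=v]=\alpha_c(u)\beta(v)$$
*whenever $u$ and $v$ fit $w$ and have no common answered query outside $\Lambda$.*

*Proof.* By Lemma 2(a), the event occurs exactly when the coins and earlier senders are as specified and $H$ agrees with $w$, $u$ and $v$. The constrained points form three disjoint sets: $\Lambda$, the $\ell_u$ other answered points of $u$, and the $\ell_v$ other answered points of $v$.

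Take $\alpha_c(u)$ to be the probability of the coins of $u$, times $|\mathcal Y|^{-\ell_u}$. Take $\beta(v)$ to be the probability of the coins and senders of $v$, times $|\mathcal Y|^{-\ell_v-|\Lambda|}$. ∎

**Marks.** At a given moment, $V$ is *$a$-marked* if $Q(V)$ meets $\mathrm{Own}_a$, or if the moment is the last one and the output is not $b$. We define *$b$-marked* symmetrically. At the last moment every view is marked. Moreover,
$$\Pr\nolimits_a[V\text{ is ever $b$-marked}]\le\Pr\nolimits_a[b\text{ is probed}]+\delta,\tag{1}$$
and the same holds with $a$ and $b$ exchanged.

**Live mass.** A *node* is a pair $(j,w)$ of a moment and a possible value of $W$ at that moment. At a node, define two sets.

- $\mathcal U_c$ is the set of fitting $u$ whose query set avoided $\mathrm{Hv}_c\setminus\mathrm{Own}_c$ at every moment up to and including $j$.
- $\mathcal V$ is the set of fitting $v$ that were unmarked before $j$ and do not carry both marks at $j$. It does not depend on $c$.

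Let $\mu_c=\Pr_c[W=w]$. The *live mass* $p_c\le\mu_c$ is the probability under $\Pr_c$ that $W=w$, $U\in\mathcal U_c$, $V\in\mathcal V$, and the two views have no common answered query outside $\Lambda$. If $\mathcal V$ is nonempty, put $\bar\beta(v)=\beta(v)/\beta(\mathcal V)$.

**Lemma 6.** *If $v\in\mathcal V$ is not $c$-marked at moment $j$, then*
$$\Pr\nolimits_c\bigl[W=w,\ V=v,\ U\in\mathcal U_c,\ Q(U)\cap Q(v)\subseteq\Lambda\bigr]\ \ge\ \bar\beta(v)\,(p_c-M\theta\mu_c).$$

*Proof.* Let $p_c(u)$ be the part of the live mass with $U=u$. By Lemma 5, $p_c(u)\le\alpha_c(u)\beta(\mathcal V)$. By Lemma 5 again, the left side equals
$$\beta(v)\sum_u\alpha_c(u)\ \ge\ \bar\beta(v)\sum_u p_c(u),$$
where both sums range over the $u\in\mathcal U_c$ with $Q(u)\cap Q(v)\subseteq\Lambda$.

It remains to bound the live mass of the other $u$. Take $x\in Q(v)\setminus\Lambda$. Since $v$ is not $c$-marked, $x\notin\mathrm{Own}_c$. If $x\in\mathrm{Hv}_c$, then no $u\in\mathcal U_c$ queries $x$. Otherwise, the $u$ that query $x$ have total live mass at most $\theta\mu_c$, by the definition of the heavy set. There are at most $M$ such points $x$. ∎

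## Appendix B. The two conditions separate the senders

Put
$$\gamma=\Pr\nolimits_a[b\text{ is probed}]+\Pr\nolimits_b[a\text{ is probed}]+2\delta,$$
$$\eta=\Pr\nolimits_a[a\text{ trespasses}]+\Pr\nolimits_b[b\text{ trespasses}],\qquad \xi=n_0M\theta.$$

**Proposition 1.** *For every $\kappa\ge1$ there is a set $S$ such that*
$$\Pr\nolimits_a[W_r\in S]-\Pr\nolimits_b[W_r\in S]\ \ge\ 1-\frac2\kappa-2\kappa(\gamma+2\xi)-2\xi-\eta.$$

*Proof.* At a node, let $h_c$ be the $\bar\beta$-mass of the $c$-marked views in $\mathcal V$, and let $h=h_a+h_b$. If $\mathcal V$ is empty, both live masses vanish and we set $h_a=h_b=0$. No view in $\mathcal V$ carries both marks. So, when $\mathcal V$ is nonempty, the unmarked views have $\bar\beta$-mass $1-h$.

*Step 1: marks are rare where both senders have live mass.* A $b$-marked view in $\mathcal V$ is not $a$-marked. Summing Lemma 6 for sender $a$ over these views gives
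$$h_bp_a\le\Pr\nolimits_a[W=w,\ V\text{ is first marked at $j$, and by $b$ only}]+M\theta\mu_a.$$
The events on the right are disjoint for different nodes, and the terms $M\theta\mu_a$ sum to $\xi$. The symmetric bound holds for $h_ap_b$.

Let $\gamma_1$ be the probability under $\Pr_a$ that the first mark is $b$ only, plus the probability under $\Pr_b$ that it is $a$ only. Let $\gamma_2$ be the sum, over both senders, of the probability that the first mark is double. By (1), $\gamma_1+\gamma_2\le\gamma$. We have shown that
$$\sum_{\text{nodes}}h\min(p_a,p_b)\le\gamma_1+2\xi.\tag{2}$$

*Step 2: live mass propagates.* The nodes form a forest, in which the children of $(j,w)$ are the nodes $(j+1,w')$ such that $w'$ equals or extends $w$. Sum Lemma 6 over the unmarked views at a node. The executions counted there have total probability at least
$$(1-h)p_c-M\theta\mu_c.$$
In these executions, the two views have no common query outside $\Lambda$, even counting the pending one. Since $\Lambda$ only grows, at the next moment they have no common answered query outside $\Lambda$.

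Each such execution therefore contributes to the live mass of a child, with two exceptions. The tag's queries may meet $\mathrm{Hv}_c\setminus\mathrm{Own}_c$ for the first time, which implies a trespass. Or $V$ may receive a double mark as its first mark. An execution is lost in these ways at most once. At the first moment the tag has no answered query, so every execution is live, with the same two exceptions.

*Step 3: stopping.* Along each branch, stop at the first node where one live mass exceeds $\kappa$ times the other. At the nodes visited before stopping, $hp_c\le\kappa h\min(p_a,p_b)$. At the last moment, $h=1$ wherever the live mass is positive. Summing Step 2 over the nodes visited before stopping, and using (2), gives
$$\sum_{\text{stopping nodes}}(p_a+p_b)\ \ge\ 2-2\kappa(\gamma_1+2\xi)-2\xi-\eta-\gamma_2\ \ge\ 2-2\kappa(\gamma+2\xi)-2\xi-\eta.$$

Different stopping nodes correspond to disjoint events. Hence the sum of $p_a$ over those with $p_b>\kappa p_a$ is at most $1/\kappa$, and symmetrically for $p_b$.

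Let $S$ be the set of values of $W_r$ whose branch stops with $p_a>\kappa p_b$. Since $p_c\le\mu_c$, we obtain
$$\Pr\nolimits_a[W_r\in S]+\Pr\nolimits_b[W_r\notin S]\ \ge\ 2-2\kappa(\gamma+2\xi)-2\xi-\eta-\frac2\kappa.$$
This is the claimed inequality. ∎

## Appendix C. Final proof

*Proof of Theorem 1.* We may assume $\delta<1/36$, since otherwise the claim is trivial. Choose
$$D=\Bigl\lceil\frac{16q(r+1)}\varepsilon\Bigr\rceil,\qquad g=\Bigl\lceil\frac{4096(T+q+1)}{\varepsilon^2}\Bigr\rceil,\qquad\theta=\frac{\varepsilon^2}{2048\,n_0M}.$$
Then $Dg=O(\varepsilon^{-3}qr(T+q))$. For a small enough absolute constant $c_0$, the hypothesis gives $Dg\le t/2\le N/2$.

By Lemmas 3 and 4, a random configuration satisfies
$$\mathbb E\,\eta\le\frac\varepsilon4,\qquad\mathbb E\,\gamma+2\xi\le2\delta+\frac{\varepsilon^2}{512}.$$
Take $\kappa=(2\delta+\varepsilon^2/512)^{-1/2}\ge1$. Averaging Proposition 1, we find a configuration and a set $S$ with
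$$\Pr\nolimits_a[W_r\in S]-\Pr\nolimits_b[W_r\in S]\ \ge\ 1-\frac4\kappa-2\xi-\frac\varepsilon4\ \ge\ 1-6\sqrt\delta-\frac\varepsilon2.$$

The attacker uses this configuration. He corrupts $B_1\cup\dots\cup B_{d-1}$, which has at most $t$ tags and contains neither $a$ nor $b$. In the preliminary phase he requests $i-1$ transcripts with uniform senders.

Given any further transcript, he treats it as session $i$ and computes $H$ on $L^{d-1}(i,r)$, using Lemma 2(b). This gives him all of $W_r$ except the keys of $C$ and the restriction of $H$ to $\bigcup_{c\in C}G_c^d(i^-)$. The missing data form a string $Z$ of length $(n/\varepsilon)^{O(1)}$ that does not depend on session $i$.

Apply Lemma 1 to the test $W_r\in S$, with $\zeta=\varepsilon/2$. The resulting attacker has advantage at least $1-\varepsilon-6\sqrt\delta$. All lists have size $(n/\varepsilon)^{O(1)}$, so his budget is $(n/\varepsilon)^{O(1)}$. ∎
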